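# Key Agreement over an Interference Channel with Curious Base Stations: Degrees of Freedom & Two-Way Alignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neighboring cells can extract secret keys from their downlink interference channel with the help of a public uplink. This problem has been studied with curious users and trusted base stations (BSs). We ask which key rates remain when no terminal is trusted. We consider $M$ BS-user pairs on a real Gaussian interference channel with constant, known gains. All $2M$ terminals follow the protocol, but any $t$ of them, $1\le t\le M-1$, may pool their observations to learn about the keys of the other pairs. Under weak secrecy and for algebraically independent gains, hence for almost all gains, we show that the sum degrees of freedom (DoF) equal $2M(M-t)/(4M-3t)$. One public message per user attains this value, and interactive discussion cannot exceed it. For two pairs with nonzero gains and an irrational cross ratio, we find the whole DoF region. Its maximal sum is $4/5$, whereas $2/3$ is the limit without feedback. The scheme aligns interference on the channel and on its inverse at the same time.

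## I. Introduction

Correlated observations and a public channel suffice for information-theoretic key agreement [2], [3]. The theory has been extended to many terminals, including compromised ones that still take part in the discussion [4]. It also covers multiple access channels with public feedback [5] and several simultaneous keys in cellular source models [6].

Salimi, Jorswieck, Skoglund and Papadimitratos [1] posed the problem for two BS-user pairs whose downlinks interfere. They derived an inner bound that adds a *forward* key, carried by the downlink, to a *backward* key, extracted from the channel outputs. Their users are curious, but their base stations are not.

In this paper, we remove that asymmetry. Two operators that share spectrum have no more reason to trust each other's base stations than each other's users. Without feedback, a single curious base station is harmless, since it observes nothing. With feedback, it can combine the public messages with the interference that it created itself. It is therefore unclear whether feedback remains useful at high power.

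The closest results are those of Xie and Ulukus on confidential messages without feedback. For almost all gains, the sum secure DoF are $2/3$ for two pairs [7] and $M(M-1)/(2M-1)$ for $M$ pairs [8]. Their schemes are also secure against a single curious base station, and to our knowledge they give the best previous DoF for our problem without collusion. Later work adds an external helper [9] or output feedback in multi-antenna channels [10], with the receivers as eavesdroppers.

Our main contributions, all under weak secrecy, are:

1. the exact sum DoF, $2M(M-t)/(4M-3t)$, against any $t$ colluding terminals, for $1\le t\le M-1$ and algebraically independent gains;
2. the DoF region of two pairs, for all nonzero gains with an irrational cross ratio;
3. a proof that, for $t=1$ on these channels, a purely forward or purely backward network is strictly suboptimal.

The scheme relies on a possibility that Remark 1 of [1] mentions but the coding scheme there does not use: a base station can listen to the users of *other* cells. Each of our base stations needs that feedback to compute its own key, yet learns essentially nothing from it about the other keys.

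Several ingredients come from earlier work. Combining channel matrices that differ only in their direct gains is the idea of ergodic alignment [11], and our parity checks form a Tanner code [12]. The passage to a constant channel builds on asymptotic and real alignment [13], [14] and on the layered inputs of [15], [16]. Diophantine conditions were avoided in [16] by a theorem of Hochman; a union bound suffices for our purpose. The converse uses dependence balance [17], [18]. The new elements are the grid of subchannels that aligns in both directions, its security analysis, and the matching bound.

Section II describes the setup and Section III states the main result. Section IV treats two pairs, Section V compares pure and mixed strategies, and Section VI concludes. The appendices contain the proofs.

## II. Secret Key Agreement Setup

There are $M\ge2$ pairs. BS $i$ sends $X_i$ with average power at most $P\ge1$, and User $i$ receives

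$$Y_i=\sum_{j=1}^M h_{ij}X_j+Z_i .$$

The noises are independent standard Gaussian variables. The real matrix $\mathbf H=(h_{ij})$ is constant and known to everyone. Each terminal has independent private randomness. Its *state* consists of this randomness and, for a user, the outputs received so far.

*Step 1) Forward direction:* BS $i$ sends a sequence $X_i^n$ that is a function of its state.

*Step 2) Backward direction:* User $i$ publishes a function $F_i$ of its state.

Let $F$ denote all public messages. User $i$ and BS $i$ compute $K_i$ and $\hat K_i$, respectively, from their own states and $F$. Both keys lie in a finite set $\mathcal K_i$, and the messages also take finitely many values.

*Remark 1:* This is the protocol of [1]. Our upper bounds in Theorems 1 and 2 also cover *interactive* protocols. In these, all terminals may exchange public messages before and after every channel use, and the inputs may depend on past messages.

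For a set $T$ of terminals, let $W_T$ be their final states. Let $\mathcal I(T)$ be the set of pairs that have no terminal in $T$.

**Definition 1.** The tuple $(R_1,\dots,R_M)$ is *$t$-achievable* if, for every $\varepsilon>0$ and all large $n$, some protocol satisfies

$$R_i-\varepsilon<\tfrac1nH(K_i)\le\tfrac1n\log|\mathcal K_i|<R_i+\varepsilon, \tag{1}$$

$$\Pr\{K_i\ne\hat K_i\}<\varepsilon, \tag{2}$$

$$\tfrac1n I(K_{\mathcal I(T)};W_T,F)<\varepsilon \tag{3}$$

for every $i$ and every set $T$ of at most $t$ terminals.

For $M=2$ and $t=1$, the secrecy conditions of [1] correspond to the instances of (3) in which $T$ is a user.

**Definition 2.** The *DoF region* $\mathcal D_t$ is the closure of the set of tuples $(d_i)$ such that $(d_i\cdot\frac12\log P)$ is $t$-achievable for all large $P$. The *sum DoF* are the maximum of $\sum_i d_i$ over $\mathcal D_t$.

## III. Main Result

**Theorem 1.** *Let $1\le t\le M-1$, and let the $M^2$ gains be algebraically independent over $\mathbb Q$. Put*

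$$d^*=\frac{2(M-t)}{4M-3t}.$$

*Then $(d^*,\dots,d^*)\in\mathcal D_t$. Conversely, even with interactive protocols, every $t$-achievable tuple satisfies*

$$\sum_iR_i\le Md^*\cdot\tfrac12\log P+c,$$

*where $c$ depends only on $\mathbf H$. Hence the sum DoF equal $2M(M-t)/(4M-3t)$.*

The scheme first makes the constant channel imitate a family of parallel subchannels, arranged in a grid. Up to scaling, the channel matrices in one row differ only on their diagonals. In one column, the same is true of their *inverses*. The base stations impose parity checks along the rows, and the users publish parity checks along the columns. Each check of either kind gives every pair one key symbol.

A dimension count explains the value for $t=1$. Suppose that each base station constrains a fraction $a$ of its dimensions and each user publishes a fraction $a$. Every key then has size $2a$. Of the $M(1-2a)$ dimensions that stay hidden, one terminal sees $1-a$. The other keys fit exactly into the remainder when

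$$2a(M-1)=M(1-2a)-(1-a),$$

which gives $2a=d^*$.

The main work is to show that such a count can be attained for all coalitions at once, despite the alignment. Appendix I gives the proof.

## IV. Gaussian Interference Channel with Two Pairs

For two pairs with nonzero gains, define the cross ratio

$$\tau=\frac{h_{11}h_{22}}{h_{12}h_{21}}.$$

In the notation of [1], $\tau=1/(\alpha_1\alpha_2)$.

**Theorem 2.** *Let $M=2$, let all four gains be nonzero, and let $\tau$ be irrational. Then*

$$\mathcal D_1=\{(d_1,d_2)\in\mathbb R_{\ge0}^2:\ 3d_1+2d_2\le2,\ \ 2d_1+3d_2\le2\}.$$

*Interactive protocols give the same region.*

The nonzero vertices are $(2/3,0)$, $(2/5,2/5)$ and $(0,2/3)$. The scheme is short enough to display. After scaling, the channel imitates the vector channel

$$y_1=x_1+x_2,\qquad y_2=x_1+Gx_2,$$

where $G$ is a matrix representing $\tau$. BS $i$ imposes $A_ix_i=0$, and User $i$ publishes $f_i=B_iy_i$. The keys are

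$$\begin{aligned}a_1&=(A_2y_1,\ B_2Gy_1)=(A_2x_1,\ B_2(G-I)x_1+f_2),\\ a_2&=(A_1y_2,\ B_1y_2)=(A_1Gx_2,\ B_1(G-I)x_2+f_1).\end{aligned}\tag{4}$$

The user evaluates the first expression and the base station evaluates the second. Thus the other cell's base station enables one half of each key, and the other cell's user enables the other half. Appendix II shows that neither of them alone learns anything about it.

## V. Pure and Mixed Strategies

Adapting the terminology of [1] to the whole network, we call a protocol *purely forward* if it has no public messages. We call it *purely backward* if it follows Steps 1 and 2 with i.i.d. $\mathcal N(0,P)$ inputs. All other aspects of the coding are unrestricted.

**Proposition 1.** *Let $t=1$, and let the gains satisfy the hypothesis of Theorem 1 or Theorem 2. Rates achieved by purely forward protocols, or by purely backward protocols, satisfy*

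$$\sum_iR_i\le\frac{M(M-1)}{2M-1}\cdot\tfrac12\log P+O(1).$$

The forward case is essentially the converse of [8]. Appendix III proves both cases together.

By Theorems 1 and 2, the optimum is $M(M-1)/(2M-\frac32)$. Time sharing between the two pure strategies is therefore strictly suboptimal. The sum DoF rise from at most $2/3$ to $4/5$ for two pairs, and from at most $6/5$ to $4/3$ for three.

## VI. Conclusion

We studied key agreement over a Gaussian interference channel when base stations and users are equally curious. For algebraically independent gains, we found the sum DoF for every collusion threshold $1\le t\le M-1$. For two fully connected pairs with an irrational cross ratio, we found the whole region. In these cases one round of feedback is enough.

The results concern high power, and we do not estimate the speed of convergence. Rational cross ratios and the full region for $M\ge3$ remain open.

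## Appendix I: Proof of Theorem 1

### A. Virtual channels

Let $\mathbb F\subset\mathbb R$ be the field generated by the gains. Let $\mathbb K$ be a field of rational functions over $\mathbb Q$ in finitely many indeterminates, possibly none. A unital ring homomorphism $\iota:\mathbb F\to\mathbb K^{N\times N}$ defines a *virtual channel*

$$y_i=\sum_j\iota(h_{ij})x_j,\qquad x_j\in\mathbb K^N.$$

We call $x_i$ the signal of BS $i$ and $y_i$ the signal of User $i$.

A *linear scheme* restricts each $x_i$ to a subspace $\mathcal X_i$. It also specifies two linear functions of $y_i$: a feedback $f_i$ and a key $a_i\in\mathbb K^{m_i}$. Write $f=(f_1,\dots,f_M)$. On $\prod_i\mathcal X_i$ we require:

* **(L1)** $a_i$ is a linear function of $(x_i,f)$.
* **(L2)** If $|T|=t$, then $a_{\mathcal I(T)}$ takes every value on the subspace $\mathcal W_T$ where $f$ and the signals of $T$ vanish.

**Lemma 1.** *If $1\le t\le M-1$ and a linear scheme exists, then $(m_i/N)_i\in\mathcal D_t$.*

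*Proof.* First, (L2) extends to smaller sets by downward induction. If $|T|<t$, then $\mathcal I(T)$ contains two pairs $i\ne i'$. Adding User $i'$ to $T$ shows that $a_i$ can be set freely on $\mathcal W_T$. Adding User $i$ instead shows that the other keys in $\mathcal I(T)$ can then be set freely without changing $a_i$.

*Finite alphabets.* Fix bases of the $\mathcal X_i$, and let $w$ collect the coordinates. Draw each coordinate as a polynomial of degree at most $D$, with all coefficients independent and uniform on $\{1,\dots,Q\}$. Let $\Delta_D$ be the number of monomials of degree at most $D$, and put $\Theta=\Delta_D\log Q$.

Consider a matrix $A$ of rank $\rho$ over $\mathbb K$. After clearing denominators, its entries have degree at most some $c$. Its rank as a $\mathbb Q$-linear map on the coefficients of $w$ is at least $\rho\Delta_D$, because $\rho$ columns are independent. This rank is at most $\rho\Delta_{D+c}$, because $\rho$ rows determine the others. Also, $\Delta_{D+c}/\Delta_D\to1$.

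A fixed rational map of rank $\rho'$ sends the uniform law on a cube of side $Q$ to a law of entropy at least $\rho'\log Q$. Its values and their differences number $O(Q^{\rho'})$.

Given a small $\delta>0$, we can therefore fix $D$ and then $Q$ with two properties. Every tuple $Aw$ of signals, feedbacks and keys satisfies

$$|H(Aw)-\Theta\operatorname{rank}A|\le\delta\Theta. \tag{5}$$

Moreover, the values of each $y_i$ have at most $2^{(N+\delta)\Theta}$ differences.

*Modulation.* Through $\iota$, the countable set $\mathbb K^N$ is a vector space over $\mathbb F$. Since $\mathbb F$ is countable, $\mathbb R$ has infinite dimension over it. Hence there is an injective $\mathbb F$-linear map $\psi:\mathbb K^N\to\mathbb R$, and

$$\sum_jh_{ij}\psi(x_j)=\psi(y_i).$$

Let $c_0>0$ be a lower bound on the distance between distinct values of $\psi(y_i)$, for all $i$. Take $L$ independent copies of $w$, and put $\xi=c_02^{-L(N+\delta)\Theta}/(4M)$. In one channel use, BS $i$ sends

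$$X_i=\frac L\xi\sum_{l=1}^L\gamma_l\,\psi(x_i^{(l)}).$$

To choose the constants $\gamma_l$, draw them independently and uniformly from $[0,1]$. Each nonzero tuple $(z_l)$ of differences of values of $\psi(y_i)$ satisfies

$$\Pr\Big\{\Big|\sum_l\gamma_lz_l\Big|<\xi\Big\}\le 2\xi/c_0.$$

By the union bound, some choice avoids all these events. Distinct tuples $(y_i^{(l)})_l$ then give noiseless outputs at distance at least $L$. User $i$ thus obtains an estimate $\hat y_i$ of its tuple, with error probability tending to zero as $L\to\infty$.

The input amplitudes are $O(L^22^{L(N+\delta)\Theta})$. Hence the power constraint permits

$$L(N+\delta)\Theta=(1-o(1))\tfrac12\log P. \tag{6}$$

*Key extraction.* From now on each symbol stands for all $L$ copies. User $i$ computes $\hat f_i$ and $\hat a_i$ from $\hat y_i$, and publishes $\hat f_i$. Let $\Gamma_T$ consist of:

* $\hat f$ and the signals of $T$;
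* the estimates $\hat y_j$ of the users in $T$;
* the keys $\hat a_j$ with $j\notin\mathcal I(T)$.

Without decoding errors, $\Gamma_T$ is equivalent to $f$ and the signals of $T$, by (L1). All alphabets have logarithmic size $O(L)$. So Fano's inequality, (L1), (L2) and (5) give

$$H(\hat a_i|x_i,\hat f)=o(L),$$

$$H(\hat a_J|\Gamma_T)\ge L\Theta\Big(\sum_{i\in J}m_i-2\delta\Big)-o(L),\qquad J\subseteq\mathcal I(T).$$

Repeat the experiment independently over $n$ channel uses. Each user with $m_i>0$ assigns two independent random bin indices to $\hat a_i^n$. The first has rate $L\Theta\delta$ and is published. The second has rate $L\Theta(m_i-4\delta)$, or any smaller rate, and is $K_i$. For large fixed $L$, BS $i$ recovers $\hat a_i^n$ with vanishing error probability, by the Slepian–Wolf theorem.

We use [19, Theorem 1], which states the following. Suppose that the components $V_i^n$ of a discrete memoryless source are binned independently at rates $\rho_i$, with $\sum_{i\in J}\rho_i<H(V_J|\Gamma)$ for every nonempty $J$. Then, in expected total variation, the indices become jointly uniform and independent of $\Gamma^n$.

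Our combined rates $L\Theta(m_i-3\delta)$, $i\in\mathcal I(T)$, meet this condition for every $T$. There are finitely many sets $T$, so one deterministic binning works for all of them.

Finally, given $(y_j,\hat y_j)$, the actual output $Y_j$ is independent of all inputs and all other outputs. The public indices of pairs outside $\mathcal I(T)$ are functions of $\Gamma_T^n$. Thus the leakage in (3) is at most the leakage to $\Gamma_T^n$ and the public indices of $\mathcal I(T)$. This is $o(n)$ by continuity of entropy, which also gives (1).

By (6), the DoF $(m_i-4\delta)/(N+\delta)$ are attained. Let $\delta\to0$. ∎

### B. Code construction, encoding and decoding

Put

$$r=M-t,\qquad \nu=4r+t=4M-3t,\qquad N=\nu^3.$$

Take a $\nu\times\nu$ grid with $\nu$ subchannels in each cell. Subchannel $e$ lies in row $p(e)$ and column $q(e)$.

Give each grid row $r\nu$ *forward checks*, which are linear forms supported on the subchannels of that row. Give each grid column $r\nu$ *backward checks* in the same way. All their coefficients are independent indeterminates. The checks form matrices $C_f$ and $C_b$, each of full row rank $r\nu^2$. Let $C$ be the two matrices stacked.

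Introduce further indeterminates $u_{ip}$ and $v_{iq}$, and an $M\times M$ matrix $\mathbf B$ of indeterminates. Let $\mathbb K$ be generated by all the indeterminates. With $\mathbf U_p=\operatorname{diag}(u_{ip})_i$ and $\mathbf V_q=\operatorname{diag}(v_{iq})_i$, a subchannel $e$ in cell $(p,q)$ has the matrix

$$\mathbf H_e=(I+\mathbf V_q\mathbf B)(I+\mathbf U_p\mathbf B)^{-1}=I+(\mathbf V_q-\mathbf U_p)(\mathbf B^{-1}+\mathbf U_p)^{-1}.$$

The last expression can be solved rationally for $\mathbf B$, so the entries of each $\mathbf H_e$ are algebraically independent. The gains are algebraically independent too. Therefore $\iota(h_{ij})=\operatorname{diag}((\mathbf H_e)_{ij})_e$ extends to a homomorphism on $\mathbb F$.

On each subchannel, change variables by $x(e)=(I+\mathbf U_{p(e)}\mathbf B)s(e)$. This gives vectors $s_1,\dots,s_M\in\mathbb K^N$ with

$$x_i=s_i+U_i\eta_i,\qquad y_i=s_i+V_i\eta_i,\qquad \eta_i=\sum_l\mathbf B_{il}s_l, \tag{7}$$

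where $U_i=\operatorname{diag}(u_{i,p(e)})_e$ and $V_i=\operatorname{diag}(v_{i,q(e)})_e$. Put $\Lambda_i=(U_i-V_i)^{-1}$. The scheme is

$$\mathcal X_i=\ker C_f,\qquad f_i=C_by_i,\qquad a_i=C\Lambda_iy_i.$$

Its key size satisfies $m_i/N=2r\nu^2/\nu^3=d^*$.

For a forward check $c$ in row $p$, we have $(cx_i)_i=(I+\mathbf U_p\mathbf B)(cs_i)_i$. The input constraints are therefore equivalent to $C_fs_l=0$ for all $l$. In the same way, $f$ is an invertible linear function of $(C_bs_l)_l$.

Hence $f$ determines every $Cs_l$, and so every $C\eta_i$. By (7),

$$a_i=C\Lambda_ix_i-C\eta_i,$$

which proves (L1).

### C. Security analysis

Fix $T$ with $|T|=t$, and write $\mathcal I=\mathcal I(T)$. Let $\mathcal P$ be the pairs with both terminals in $T$. Let $\mathcal B$ be those with only the base station in $T$, and $\mathcal U$ those with only the user in $T$. Put $t_2=|\mathcal P|$ and $t_1=|\mathcal B|+|\mathcal U|$. Then $t=t_1+2t_2$ and $|\mathcal I|=r+t_2$.

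*1) Reduction to injectivity.* The space $\mathcal W_T$ is defined by $Cs_l=0$ for all $l$ and by the vanishing of the signals of $T$.

For $j\in\mathcal P$, the equations $x_j=y_j=0$ mean $s_j=\eta_j=0$. They confine every $s(e)$ to the same subspace, of dimension at least $M-2t_2=r+t_1$. Also, $\dim\ker C\ge(2r+t)\nu^2$. The tensor product of these two spaces satisfies all equations considered so far.

On this product, each of the remaining $t_1$ signals lies in $\ker C_f$ or $\ker C_b$. Its vanishing thus costs at most $(3r+t)\nu^2$ dimensions. Therefore

$$\dim\mathcal W_T\ge\nu^2\big[(2r+t)(r+t_1)-t_1(3r+t)\big]=2r\nu^2|\mathcal I|.$$

The right side is the number of key symbols in $a_{\mathcal I}$. So (L2) follows if the system

$$s\in\mathcal W_T,\qquad a_{\mathcal I}=0 \tag{8}$$

has only the zero solution. Specializing indeterminates cannot increase a rank, so one specialization with this property suffices. It may depend on $T$.

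*2) Reduction to a tree.* For $k=1,\dots,2r$, put

$$b_k=\begin{cases}|\mathcal U|+t_2,&k\text{ odd},\\ |\mathcal B|+t_2,&k\text{ even}.\end{cases}$$

Starting from $\sigma_0=0$, define integers $\kappa_k\ge0$ and $0\le\sigma_k<r$ by

$$\sigma_k=\sigma_{k-1}+r\kappa_k-b_k. \tag{9}$$

Since $\sum_kb_k=rt$, we have $\sigma_{2r}=0$ and $\sum_k\kappa_k=t$.

Take a path on vertices $1,\dots,2r+1$, with edges $e_k=\{k,k+1\}$. At each vertex $k\le2r$, attach pendant edges $e_{k,0},\dots,e_{k,\kappa_k}$. This tree has $4r+t=\nu$ edges. In its bipartition, call the side containing the odd path vertices *rows* and the other side *columns*. Give each vertex $k\le2r$ one check, the sum over its incident edges. There are $r$ row checks and $r$ column checks.

Label each side injectively by elements of $\mathbb Z_\nu$, and take all $\nu^2$ translates of this labeling in the grid. They cover every cell $\nu$ times, and they put $r\nu$ checks in each grid row and each grid column. Assign a separate subchannel to every edge of every translate, and specialize $C$ to these checks.

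The system (8) now splits into one system per translate. The labelings are injective, so these systems agree up to renaming the indeterminates. It remains to specialize $\mathbf B,u,v$ so that the system on one tree has only the zero solution.

*3) Choice of $\mathbf B$.* Split $\mathcal I$ into $\mathcal I_0$ of size $r$ and $\mathcal I_1$ of size $t_2$. Match each $j\in\mathcal I_1$ with a distinct $j'\in\mathcal P$. Put $z(e)=(s_i(e))_{i\in\mathcal I_0}$.

For $j\in\mathcal B\cup\mathcal U\cup\mathcal I_1$, let $c_j$ be distinct rows of a rational Cauchy matrix with $r$ columns. Every square submatrix of such a matrix is nonsingular. Choose $\mathbf B$ so that

$$\eta_i=0\ \ (i\in\mathcal I),\qquad \eta_j=c_jz\ \ (j\in\mathcal B\cup\mathcal U),\qquad \eta_{j'}=s_j-c_jz\ \ (j\in\mathcal I_1).$$

Since the signals of $T$ vanish, we get

$$s_{j'}=0,\ \ s_j=c_jz\quad(j\in\mathcal I_1),$$

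$$s_j=-U_j(c_jz)\quad(j\in\mathcal B),\qquad s_j=-V_j(c_jz)\quad(j\in\mathcal U).$$

It thus suffices to prove $z=0$. Note also that $y_i=s_i$ for $i\in\mathcal I$.

*4) Choice of $u,v$.* At every vertex $k\le2r$, the check gives

$$\sum_{e\ni k}z(e)=0. \tag{10}$$

On a tree, the diagonal entries $1/(u_{i,p(e)}-v_{i,q(e)})$ of $\Lambda_i$ can be given arbitrary nonzero values. By (10), only their differences at each vertex matter. These differences can be prescribed freely, one vertex after another, and a common shift then makes all entries nonzero.

We can therefore make the key equations of $\mathcal I_0$ at vertex $k$ read

$$z(e_{k,0})=D_k\,z(e_{k-1}). \tag{11}$$

Here $D_k$ is any rational diagonal matrix, and $z(e_0)=0$ by convention.

Further equations come from the other pairs:

* For $j\in\mathcal B$, choose one pendant edge at each even vertex. Set $u_{jp}=1$ at the leaves of these edges and $0$ elsewhere, and use $C_bs_j=0$.
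* For $j\in\mathcal U$, do the same at the odd vertices $k<2r$, using $v_{jq}$ and $C_fs_j=0$.
* For $j\in\mathcal I_1$, choose one pendant edge at every vertex $k\le2r$. Let $\Lambda_j$ equal $2$ on these edges and $1$ elsewhere, and use $a_j=0$ with (10).

At vertex $k$, this gives $b_k$ equations $c_jz(e)=0$ with distinct indices $j$. We call them *tests*. Each test may be placed on any pendant edge $e_{k,l}$.

*5) Elimination.* We need the following fact. Let $\mathcal S\subseteq\mathbb Q^r$ have dimension at least $b$. Then, for generic diagonal $D$, any $b$ given forms $c_jD$ are independent on $\mathcal S$. To see this, restrict to a $b$-dimensional subspace and expand the determinant by the Cauchy–Binet formula. Different terms contain different monomials in $D$, and at least one coefficient is nonzero.

We prove the following by induction on $k$, choosing $D_k$ and placing the tests as we go. Consider (10), (11) and the tests at vertices $1,\dots,k$, as equations on the edges meeting those vertices. Their solutions are determined by $z(e_k)$, which ranges over a subspace $\mathcal S_k$ of dimension $\sigma_k$. We start with $\mathcal S_0=\{0\}$.

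If $\kappa_k=0$, then $b_k\le\sigma_{k-1}$. Place all tests on $e_{k,0}$. For generic $D_k$, they cut the dimension of $\mathcal S_{k-1}$ by exactly $b_k$. Moreover, $z(e_k)=-(I+D_k)z(e_{k-1})$, and $I+D_k$ is invertible. This proves the claim for $k$.

If $\kappa_k\ge1$, then (9) gives

$$b_k=\sigma_{k-1}+(\kappa_k-1)r+(r-\sigma_k).$$

Place $\sigma_{k-1}$ tests on $e_{k,0}$. For generic $D_k$, they force $z(e_{k-1})=z(e_{k,0})=0$. Place $r$ tests on each of $e_{k,2},\dots,e_{k,\kappa_k}$, which forces zero there. The remaining tests confine $z(e_{k,1})$ to a subspace of dimension $\sigma_k$. Finally, $z(e_k)=-z(e_{k,1})$ by (10), and the claim again holds.

Since $\sigma_{2r}=0$, we obtain $z=0$. This proves (L2), and Lemma 1 gives the achievability.

### D. Converse

Consider an interactive protocol satisfying (1)–(3). Put $R=\sum_iR_i$ and $\Pi=\frac n2\log P$. Constants in $O(n)$ depend only on $\mathbf H$. We take $\varepsilon$ so small that the Fano and leakage terms are $O(n)$. Define

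$$S=(\lfloor X_i^n\rfloor)_{i=1}^M,\qquad \ell=H(S|F),\qquad g(T)=I(S;W_T|F).$$

Write $\mathrm B_j$ and $\mathrm U_j$ for BS $j$ and User $j$. For a set $J$ of pairs, let $\bar J$ be the set of their terminals.

We use the total correlation

$$\mathsf T(V_1,\dots,V_m|F)=\sum_{k=2}^mI(V_k;V_1,\dots,V_{k-1}|F).$$

It does not depend on the order of the variables. Let $W$ be the list of all $2M$ states.

**Lemma 2.** $\mathsf T(W|F)\le M\Pi+O(n)$ *and* $\mathsf T(W|F,S)=O(n)$.

*Proof.* Follow the total correlation of the current states given the current transcript. It starts at zero.

A public message cannot increase it. To see this, put the sender first in the order. In every term, the message is then a function of $V_1,\dots,V_{k-1}$ and the transcript.

When a user receives an output, put that user last. The increase is the conditional mutual information between this output and the other states. It is at most the output's differential entropy given the transcript, minus that of the noise. By the power constraints and concavity, these increases sum to at most $M\Pi+O(n)$.

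For the second claim, let the base stations also publish the integer parts of their inputs before each channel use. Each increase is then at most $\frac12\log\big(1+(\sum_j|h_{ij}|)^2\big)$. ∎

We repeatedly use a standard consequence of the maximum entropy bound. If an integer sequence of length $n$ is within mean squared distance $O(n)$ of a function of $V$, then its entropy given $V$ is $O(n)$.

Put $O_i=(\lfloor X_i^n\rfloor,\lfloor Y_i^n\rfloor)$. Then $H(O_i|S)=O(n)$, and so

$$g(\bar J)\ge H(O_J|F)-O(n). \tag{12}$$

**Lemma 3.** *For $0\le m\le M/2$, the average of $H(O_J|F)$ over $|J|=m$ is at least $2m\ell/M-O(n)$.*

*Proof.* By Han's inequality [20], the average divided by $m$ is nonincreasing for $m\ge1$. It suffices to treat $m=\lfloor M/2\rfloor$. Associate with $J$ the $2m$ linear forms $x_i$ and $(\mathbf Hx)_i$, $i\in J$, on $\mathbb R^M$.

If $M$ is even, these forms are a basis, because $\det\mathbf H_{J,J^c}\ne0$. Hence $H(S|O_J)=O(n)$, which gives the claim.

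If $M=2m+1$, consider the cyclic intervals $J_k=\{k+1,\dots,k+m\}$ modulo $M$. Let $p_k$ be the vector of signed maximal minors of the forms of $J_k$. The determinant of $(p_1,\dots,p_M)$ is an integer polynomial in the gains. For the cyclic shift $(\mathbf Hx)_i=x_{i+m+1}$, the $p_k$ are distinct unit vectors up to sign. So the polynomial is nonzero, and it does not vanish at our gains.

Let $\phi_1,\dots,\phi_M$ be the basis dual to $p_1,\dots,p_M$. The forms of $J_k$ span all $\phi_l$ with $l\ne k$. Let $S'_l$ be the sequence of integer parts of $\phi_l(X)$. Han's inequality gives

$$\sum_kH(O_{J_k}|F)\ge\sum_kH\big((S'_l)_{l\ne k}|F\big)-O(n)\ge(M-1)\ell-O(n).$$

Averaging over all orderings of the pairs finishes the proof. ∎

*The cost of agreement.* Group the states by pairs and apply data processing:

$$\mathsf T(W|F)\ge\sum_iI(K_i;\hat K_i|F)+\mathsf T(O_1,\dots,O_M|F).$$

The first sum is at least $nR-O(n)$. By Lemma 3 with $m=1$, the last term is at least $2\ell-\ell-O(n)$. Lemma 2 now gives

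$$nR+\ell\le M\Pi+O(n). \tag{13}$$

*The cost of secrecy.* Condition (3) for single users makes the keys jointly independent up to $O(n)$. Lemma 2 and Fano's inequality give

$$H(K_i|S,F)\le I(K_i;\hat K_i|S,F)+O(n)=O(n).$$

Consequently, for $|T|\le t$,

$$\begin{aligned}n\sum_{i\in\mathcal I(T)}R_i&\le H(K_{\mathcal I(T)}|W_T,F)+O(n)\\&\le H(S|W_T,F)+O(n)=\ell-g(T)+O(n).\end{aligned}\tag{14}$$

If $t=2m$, average (14) over $T=\bar J$ with $|J|=m$. Using (12) and Lemma 3, we obtain

$$(2M-t)\,nR\le2(M-t)\,\ell+O(n). \tag{15}$$

If $t=2m+1$, take $|J|=m$ and $j\notin J$, and put $J'=J\cup\{j\}$. The chain rule gives

$$\begin{aligned}&g(\bar J\cup\{\mathrm B_j\})+g(\bar J\cup\{\mathrm U_j\})-g(\bar J)-g(\bar J')\\&\quad=I(W_{\mathrm B_j};W_{\mathrm U_j}|W_{\bar J},F)-I(W_{\mathrm B_j};W_{\mathrm U_j}|W_{\bar J},F,S)\\&\quad\ge nR_j-O(n).\end{aligned}\tag{16}$$

In the last step, the first term is bounded by the agreement and secrecy of $K_j$, and the second by Lemma 2. Adding (14) for the two coalitions in (16) yields

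$$2n\sum_{i\notin J'}R_i+nR_j\le2\ell-g(\bar J)-g(\bar J')+O(n). \tag{17}$$

Since $m+1\le M/2$, Lemma 3 applies to both $J$ and $J'$. Averaging over $(J,j)$ gives (15) again.

Eliminating $\ell$ between (13) and (15) gives

$$(4M-3t)\,nR\le2M(M-t)\,\Pi+O(n).$$

This proves Theorem 1. ∎

## Appendix II: Proof of Theorem 2

*Converse.* For $M=2$, the argument of Appendix I-D needs only $h_{12}h_{21}\ne0$. Each pair then satisfies $H(S|O_j)=O(n)$. By (12) and (17) with $J=\emptyset$ and $j=2$,

$$n(2R_1+R_2)\le\ell+O(n).$$

Adding (13) gives $n(3R_1+2R_2)\le2\Pi+O(n)$. The other inequality is symmetric.

*Achievability.* Scale the inputs and outputs so that the gains are $1,1,1,\tau$. This changes powers and noise variances by constant factors, which does not affect the proof of Lemma 1.

If $\tau$ is algebraic, take $\mathbb K=\mathbb Q$ and let $G_0$ be the companion matrix of its minimal polynomial. If $\tau$ is transcendental, take $\mathbb K=\mathbb Q(\theta)$ and let $G_0$ be the companion matrix of $z^2-\theta$, whose eigenvalues are transcendental. In both cases $G_0$ has size $n_0\ge2$.

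Let $G$ be the direct sum of 15 copies of $G_0$, and put $N=15n_0$. Then $\tau\mapsto G$ extends to a homomorphism on $\mathbb Q(\tau)$. In particular, $G$ and $G-I$ are invertible.

Use the scheme of Section IV, where $A_i$ and $B_i$ have $b_i$ rows and

$$(b_1,b_2)\in\{(0,N/3),\ (N/5,N/5),\ (N/3,0)\}.$$

Equation (4) proves (L1). For (L2), set the curious terminal's signal to zero. One free vector in $\mathbb K^N$ remains. Up to sign, the following matrices act on it.

| Curious terminal | Constraints and feedback | Other pair's key |
|---|---|---|
| BS 2 | $A_1,\ B_1,\ B_2$ | $A_2,\ B_2G$ |
| User 2 | $A_1G,\ A_2,\ B_1(G-I)$ | $A_2(G-I),\ B_2G(G-I)$ |
| BS 1 | $A_2,\ B_1,\ B_2G$ | $A_1G,\ B_1G$ |
| User 1 | $A_1,\ A_2,\ B_2(G-I)$ | $A_1(G-I),\ B_1(G-I)$ |

It suffices that the five matrices in each line have jointly independent rows. They have $2b_1+3b_2$ or $3b_1+2b_2$ rows in total, which is at most $N$.

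In each line, exactly one of $A_1,A_2,B_1,B_2$ occurs twice; call it $E$. Its two occurrences span the same space as $E$ and $EG$. A companion matrix shifts each unit row vector, except the last, to the next one. Taking alternate unit vectors in every block therefore makes the rows of $E$ and $EG$ independent. This allows up to $15\lfloor n_0/2\rfloor\ge N/3$ rows in $E$.

The other three matrices occur once each, multiplied by invertible matrices. They can be chosen to extend this independent set.

Thus each line has a maximal minor that is a nonzero polynomial in the entries of the $A_i$ and $B_i$. Since $\mathbb K$ is infinite, one choice satisfies all four lines.

Lemma 1 gives the points $(2b_2/N,2b_1/N)$, which are the three nonzero vertices. Time sharing gives the region. ∎

## Appendix III: Proof of Proposition 1

Put $g_{\mathrm B}=\sum_jg(\{\mathrm B_j\})$ and $g_{\mathrm U}=\sum_jg(\{\mathrm U_j\})$. Sum (16) over $j$ with $J=\emptyset$, and use (12) and Lemma 3. This gives

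$$g_{\mathrm B}+g_{\mathrm U}\ge2\ell+nR-O(n). \tag{18}$$

For any variables $V_1,\dots,V_M$, the chain rule gives

$$\sum_jI(S;V_j|F)\le\ell+\mathsf T(V_1,\dots,V_M|F).$$

In a purely forward protocol, the base stations' states are independent. Hence $g_{\mathrm B}\le\ell$.

In a purely backward protocol, let $\Sigma=I+P\mathbf H\mathbf H^{\top}$. Before Step 2, the users' states have total correlation

$$\frac n2\log\frac{\prod_i\Sigma_{ii}}{\det\Sigma}=O(n),$$

because $\mathbf H$ is invertible. Their own messages cannot increase it, so $g_{\mathrm U}\le\ell+O(n)$.

In either case, (18) shows that the other sum is at least $\ell+nR-O(n)$. Add (14) over the $M$ terminals of that other class:

$$(M-1)\,nR\le(M-1)\,\ell-nR+O(n).$$

Together with (13), this gives $(2M-1)\,nR\le M(M-1)\,\Pi+O(n)$. ∎
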